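# An Inertial Hybrid Algorithm of Near-Optimal Complexity for Common Solutions to Many Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hammad, ur Rehman and De la Sen proposed parallel and cyclic inertial hybrid algorithms for common solutions of $N$ monotone Lipschitz variational inequalities in a Hilbert space. We give a randomized algorithm for solvable systems of monotone $\nu$-Hölder operators with known exponent and constant. This covers Lipschitz operators ($\nu=1$) and, with solutions in Minty's sense, set-valued operators with bounded range ($\nu=0$). For all bounded inertial parameters and all outcomes of the random choices, the iterates converge strongly to the nearest common solution. Accuracy is measured by the distances to the feasible sets and by the restricted dual gaps. Expected accuracy $\varepsilon$ in all $N$ problems at once is reached with an expected number of

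$$O\Big(\ln(eN)\,\big[N\varepsilon^{-2/3}+(N\varepsilon^{-2})^{1/(1+\nu)}+\varepsilon^{-4/(1+\nu)}\big]\Big)$$

individual evaluations and projections. For $N\ge2$ in infinite dimension, this is optimal among randomized methods up to the factor $\ln(eN)$. In the Lipschitz case the bracket has order $N\varepsilon^{-2/3}+\varepsilon^{-2}$, whereas parallel and cyclic methods need order $N\varepsilon^{-2}$.

**Keywords:** variational inequality; common solution; hybrid method; inertial subgradient extragradient method; adaptive sampling; oracle complexity

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality (VI) of a map $F:K\to H$ asks for $x\in K$ with

$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K. \tag{1}$$

For monotone Lipschitz $F$, the classical projection scheme is Korpelevich's extragradient method [2]. Censor, Gibali and Reich [3] moved its second projection to a half-space $T_n\supset K$:

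$$z_n=P_K(w_n-\lambda F(w_n)),\qquad w_{n+1}=P_{T_n}(w_n-\lambda F(z_n)).$$

Malitsky and Semenov [4] gave a version with one evaluation per step. Haugazeau's hybrid step makes such schemes strongly convergent [5].

The common solutions problem (CSVIP) of Censor, Gibali, Reich and Sabach [6] asks for one point that solves (1) for $N$ pairs $(F_i,K_i)$. Convex feasibility is the case $F_i=0$. Hieu [7] introduced parallel and cyclic hybrid methods for it, and Hammad, ur Rehman and De la Sen [1] added inertia and shrinking projections. Their main theorem states that, for monotone Lipschitz operators, the iterates converge strongly to the common solution nearest to $x_1$, provided that the inertial parameters satisfy $\pi_n\in[0,1)$ and $\sum\pi_n\|x_n-x_{n-1}\|<\infty$. Each iteration evaluates all $N$ operators, and no rate is given.

More is known for a single problem. Marques Alves et al. [8] allow bounded inertial parameters in a hybrid method and prove a best-iterate residual rate $O(n^{-1/2})$. Díaz Millán [9] treats set-valued operators, given an oracle that approximately maximizes the dual gap. Mirror-prox methods reach dual gap $\varepsilon$ with $O(\varepsilon^{-2/(1+\nu)})$ evaluations [10,11]. Finite-sum methods such as [12] solve the problem of the averaged operator. This does not solve the CSVIP, as $F_2=-F_1$ with $F_1$ skew shows.

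The closest result on the dependence on $N$ comes from optimization. Up to logarithms, minimizing the maximum of $N$ Lipschitz convex functions costs $N\varepsilon^{-2/3}+\varepsilon^{-2}$ values and subgradients [13,14]. Those algorithms cannot be run on dual gaps, because an operator evaluation supplies neither a value nor a subgradient of the gap.

Our aim is to keep the conclusion of [1] under weaker assumptions and to determine the cost as a function of both $N$ and $\varepsilon$. With the error (4) below, the worst-case numbers of calls for $N\ge2$ in infinite dimension are as follows.

| Operators | Lower bound for parallel and cyclic methods | Our algorithm and the general lower bound, up to $\ln(eN)$ |
|---|---|---|
| Lipschitz | $N\varepsilon^{-2}$ | $N\varepsilon^{-2/3}+\varepsilon^{-2}$ |
| Set-valued, bounded range | $N\varepsilon^{-4}$ | $N\varepsilon^{-2}+\varepsilon^{-4}$ |

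The algorithm tests one VI at a time, at one of several precisions, and samples a test more often after it has failed. Reweighting of violated constraints is due to Clarkson [15]; see also [16]. Bounded inertia is handled as in [8], and Hölder continuity is treated as inexact Lipschitz continuity, as in [11].

The lower bounds use hidden chains of coordinates [18] and random rotations [19]. The chain in Lemma 4 is a bounded nonlinear relative of the shift used in [20]. Example 2 adapts the random assignment of links in [13]. A gap estimate based on an unrevealed coordinate is used for one VI in [21].

Section 2 collects the definitions and lemmas. Section 3 contains the algorithm and the main theorems. Section 4 constructs the worst-case examples, and Sections 5 and 6 discuss the results.

## 2. Definitions and Necessary Lemmas

**Definition 1.** Let $F:K\to2^H$ have nonempty values, and let $\nu\in[0,1]$. With $y,y'\in K$, $g\in F(y)$ and $g'\in F(y')$ arbitrary, $F$ is called

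- (i) *monotone* if $\langle g-g',y-y'\rangle\ge0$;
- (ii) *$\nu$-Hölder with constant $L$* if $\|g-g'\|\le L\|y-y'\|^\nu$, where $0^0=1$.

Throughout, $K_1,\dots,K_N$ are nonempty closed convex subsets of $H$. Each $F_i:K_i\to2^H$ is monotone and $\nu$-Hölder with a known constant $L$. We divide by $L$ and assume $L=1$. Put $\alpha=1/(1+\nu)$ and

$$\Theta_i=\{x\in K_i:\langle g,y-x\rangle\ge0\ \text{ for all }y\in K_i,\ g\in F_i(y)\},\qquad \Theta=\bigcap_{i=1}^N\Theta_i. \tag{2}$$

These sets are closed and convex. If $\nu>0$, then $F_i$ is single-valued and continuous, and $\Theta_i$ is the solution set of (1) by Minty's lemma. If $\nu=0$ and $F_i+N_{K_i}$ is maximal monotone, where $N_{K_i}$ is the normal cone, then $\Theta_i=(F_i+N_{K_i})^{-1}(0)$. We assume $\Theta\ne\emptyset$, fix $x_1\in H$, and write

$$p=P_\Theta x_1,\qquad R=\|p-x_1\|. \tag{3}$$

Fix arbitrary selections $\hat F_i(z)\in F_i(z)$. One *call* takes an index $i$ and a point $v$, and returns $z=P_{K_i}v$ and $\hat F_i(z)$.

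**Definition 2.** Fix $D>R$. The *error* of $x\in H$ is $\operatorname{Err}(x)=\max_i\operatorname{Err}_i(x)$, where

$$\operatorname{Err}_i(x)=\max\Big\{\operatorname{dist}(x,K_i),\ \sup_{y\in K_i,\ \|y-x_1\|\le D,\ g\in F_i(y)}\langle g,x-y\rangle\Big\}. \tag{4}$$

The supremum is the restricted dual gap of [17]. Let $M\ge1$ bound the norms of all the vectors $g$ in (4). Such a bound exists by the Hölder condition. The algorithm will not use $R$, $D$ or $M$.

**Lemma 1.** *For a nonempty closed convex set $K$, we have $z=P_Kv$ if and only if $z\in K$ and $\langle v-z,y-z\rangle\le0$ for all $y\in K$. In that case $\|y-z\|^2\le\|y-v\|^2-\|z-v\|^2$ for all $y\in K$.*

This is the standard characterization of the projection.

**Lemma 2.** *Each $\operatorname{Err}_i$ is nonnegative, convex and $M$-Lipschitz. If $\operatorname{Err}_i(x)=0$ and $\|x-x_1\|<D$, then $x\in\Theta_i$.*

**Proof.** The first claim follows from (4). For the second, note that $x\in K_i$, and take $y\in K_i$ and $g\in F_i(y)$. For small $t\in(0,1)$, the point $y_t=x+t(y-x)$ is admissible in (4). Hence every $g_t\in F_i(y_t)$ satisfies $\langle g_t,y-x\rangle\ge0$. Monotonicity gives $\langle g,y-x\rangle\ge\langle g_t,y-x\rangle\ge0$. ∎

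**Definition 3.** For a *level* $j\ge1$, put

$$r_j=(N+4^j)^{-1/2},\qquad m_j=\big\lceil(2^jr_j^\nu)^{2\alpha}\big\rceil,\qquad \lambda_j=\tfrac14\big(r_j/\sqrt{m_j}\big)^{1-\nu}.$$

The *test $(i,j)$ at $u\in H$* starts from $w_0=u$ and $z_0=P_{K_i}u$. For $t=1,\dots,m_j$ it computes

$$\begin{cases}z_t=P_{K_i}\big(w_{t-1}-\lambda_j\hat F_i(z_{t-1})\big),\\ T_t=\{v:\langle w_{t-1}-\lambda_j\hat F_i(z_{t-1})-z_t,\ v-z_t\rangle\le0\},\\ w_t=P_{T_t}\big(w_{t-1}-\lambda_j\hat F_i(z_t)\big).\end{cases}$$

The test *fails* at the first $t$ with $\|w_t-u\|>r_j$, and then returns the half-space

$$Y=\{v:\|w_t-v\|^2\le\|u-v\|^2+r_j^2/4\}.$$

If there is no such $t$, the test *passes*.

A test uses at most $m_j+1$ calls. For $\nu=1$ it is a single subgradient extragradient step.

**Lemma 3.**

- (i) *If the test fails, then $\Theta\subset Y$ and $\operatorname{dist}(u,Y)\ge3r_j/8$.*
- (ii) *If it passes, then $\operatorname{Err}_i(u)\le(4\|u-x_1\|+4D+3M)\,2^{-j}$.*

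**Proof.** Drop the index $j$ from $r,m,\lambda$. Put $\rho=r/\sqrt m$ and

$$g_t=\hat F_i(z_t),\qquad a_t=\|z_t-w_{t-1}\|,\qquad c_t=\lambda\|g_t-g_{t-1}\|,\qquad c_0=0.$$

By Lemma 1, $K_i\subset T_t$ and $z_t=P_{T_t}(w_{t-1}-\lambda g_{t-1})$. Hence $\|w_t-z_t\|\le c_t$ for $t\ge1$. Also $\|z_1-z_0\|\le a_1$, because $z_1\in K_i$ and $z_0=P_{K_i}w_0$. Therefore

$$c_t\le\tfrac14\rho^{1-\nu}\|z_t-z_{t-1}\|^\nu\le\tfrac14(\|z_t-z_{t-1}\|+\rho)\le\tfrac14(a_t+c_{t-1}+\rho). \tag{5}$$

Thus $c_t^2\le\frac3{16}(a_t^2+c_{t-1}^2+\rho^2)$. Summation gives

$$\sum_{l\le t}c_l^2\le\tfrac3{13}\Big(\sum_{l\le t}a_l^2+r^2\Big)\qquad(t\le m). \tag{6}$$

Let $y\in K_i$. Lemma 1 and the inclusion $w_t\in T_t$ give, respectively,

$$\|w_t-y\|^2\le\|w_{t-1}-y\|^2-\|w_t-w_{t-1}\|^2+2\lambda\langle g_t,y-w_t\rangle,$$

$$\|w_t-w_{t-1}\|^2\ge a_t^2+\|w_t-z_t\|^2-2\lambda\langle g_{t-1},w_t-z_t\rangle.$$

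Since $2\lambda\langle g_{t-1}-g_t,w_t-z_t\rangle\le c_t^2+\|w_t-z_t\|^2$, these imply

$$\|w_t-y\|^2+2\lambda\langle g_t,z_t-y\rangle\le\|w_{t-1}-y\|^2+c_t^2-a_t^2.$$

Summing and using (6), we obtain

$$\|w_t-y\|^2+2\lambda\sum_{l=1}^t\langle g_l,z_l-y\rangle\le\|u-y\|^2+r^2/4. \tag{7}$$

(i) For $y\in\Theta$ the sum in (7) is nonnegative, so $y\in Y$. Let $d=\|w_t-u\|>r$. Every $v\in Y$ satisfies $2d\|v-u\|\ge d^2-r^2/4\ge3d^2/4$, which proves the distance bound.

(ii) Now $\|w_t-u\|\le r$ for all $t$, so $a_t\le2r+c_t$. By (5), $c=\max_tc_t$ satisfies $c\le(3r+2c)/4$. Hence $c\le3r/2$ and $\|z_t-u\|\le5r/2$ for $t\ge1$.

The average $\bar z=m^{-1}\sum_{t=1}^mz_t$ thus lies in $K_i$, within $5r/2$ of $u$. Note that $m\lambda=\frac14m^{(1+\nu)/2}r^{1-\nu}\ge2^jr/4$. For $y\in K_i$ and $g\in F_i(y)$, monotonicity and (7) give

$$\langle g,\bar z-y\rangle\le\frac{2r\|u-y\|+r^2/4}{2m\lambda}\le2^{-j}\big(4\|u-y\|+\tfrac12\big).$$

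For the pairs $(y,g)$ in (4), replacing $\bar z$ by $u$ adds at most $5Mr/2$. Since $r\le2^{-j}$ and $M\ge1$, the claim follows. ∎

The remaining two lemmas serve the lower bound. Below, $\Delta$ denotes the difference between the values at two points, $e_l$ is a coordinate vector, and $\mathbf 1=(1,\dots,1)$.

Given an integer $k\ge1$ and $a,\delta>0$, define $o\in\mathbb R^k$ by $o_l=(2(k-l)+1)\delta$. For $x\in\mathbb R^k$, put $\tilde x=x-o$ and $\underline x=\min_l\tilde x_l$, and define

$$\mu_0=a+\min\{0,\underline x\},\qquad \mu_l=\min\{\mu_{l-1},\tilde x_l\},$$

$$G(x)=(\mu_l-\mu_{l-1})_{l=1}^k,\qquad S(x)=\min\{1,\max\{0,\underline x/a\}\}.$$

**Lemma 4.**

- (i) $\langle\Delta G,\Delta x\rangle\ge\frac12\|\Delta G\|^2+\frac12a^2(\Delta S)^2$.
- (ii) $a^{\nu-1}\|\Delta G\|\le2\|\Delta x\|^\nu$ *and* $a^\nu|\Delta S|\le\|\Delta x\|^\nu$.
- (iii) $G(o+a\mathbf1)=0$, $S(o+a\mathbf1)=1$, *and* $G(o-ae_k)=-ae_k$.
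- (iv) *Suppose that $1\le t\le k$ and $|x_l|\le\delta$ for all $l\ge t$. Then $S(x)=0$, and $G(x-b\mathbf1)=G(x)$ for all $b\ge0$. Moreover, $G(x)$ is supported on the first $t$ coordinates and depends only on $x_1,\dots,x_t$.*

**Proof.** (i) We have $G_l\le0$, $\tilde x_l\ge\mu_l$ and $G_l(\tilde x_l-\mu_l)=0$. Hence $\Delta G_l\,\Delta(\tilde x_l-\mu_l)\ge0$, and so

$$\langle\Delta G,\Delta x\rangle\ge\sum_l(\Delta\mu_l-\Delta\mu_{l-1})\Delta\mu_l=\tfrac12\big(\|\Delta G\|^2+(\Delta\mu_k)^2-(\Delta\mu_0)^2\big).$$

Here $\mu_k=\mu_0+aS-a$, and both $\mu_0$ and $S$ are nondecreasing functions of $\underline x$. Therefore $(\Delta\mu_k)^2-(\Delta\mu_0)^2\ge a^2(\Delta S)^2$.

(ii) By (i), $G$ is 2-Lipschitz. Also $\|G\|\le\mu_0-\mu_k\le a$. The function $aS$ is 1-Lipschitz with values in $[0,a]$. Now use $\min\{a,d\}\le a^{1-\nu}d^\nu$.

(iii) This follows by substitution.

(iv) We have $\tilde x_t\le\delta-o_t\le0$, and $\tilde x_l\ge\delta-o_t$ for $l>t$. Thus $\underline x=\min_{l\le t}\tilde x_l\le0$, and $\mu_l=\mu_t$ for $l>t$. Since $\underline x\le0$, subtracting $b\mathbf1$ from $x$ subtracts $b$ from each of $\mu_0,\dots,\mu_k$. ∎

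**Definition 4.** The class $\mathcal P$ consists of the problems with $x_1=0$, $D=3$ and $K_i=B:=\{z:\|z\|\le3\}$ whose operators are single-valued, continuous, monotone and $\nu$-Hölder with constant 1, and have a common zero in the interior of $B$. On this class one can take $M=6$. A *randomized method* chooses its calls and its output as measurable functions of a random seed and the earlier answers.

A *search game* has a finite set $I$ of coordinates, a random parameter $\sigma$ with finitely many values, and finitely many states $\tau$. Each state has a set $I_\tau\subset I$ of known coordinates. The initial state is fixed, and a move is an index $i\in\{1,\dots,N\}$. Depending only on $(\sigma,\tau,i)$, the move either ends the game or leads to a state $\tau'$ with $I_{\tau'}\supset I_\tau$. The player sees the states but not $\sigma$. Given $\delta>0$, we call $z\in\mathbb R^I$ *$\tau$-blind* if $|z_l|\le\delta/2$ for all $l\notin I_\tau$.

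**Lemma 5.** *Let $\dim H=\infty$ and $0<\eta\le1$. Suppose that a search game and continuous maps $\Phi_i^\sigma:\mathbb R^I\to\mathbb R^I$ satisfy the following conditions, where $\tau$ ranges over the states reachable under $\sigma$.*

- (a) *On the ball of radius 3, the maps $\Phi_1^\sigma,\dots,\Phi_N^\sigma$ are monotone and $\nu$-Hölder with constant 50. They have a common zero of norm less than 3.*
- (b) *If move $i$ leads from $\tau$ to $\tau'$ and $z$ is $\tau$-blind, then $\Phi_i^\sigma(z)=\Psi_{i,\tau'}(z|_{I_{\tau'}})$. Here $\Psi_{i,\tau'}$ is a continuous map that does not depend on $\sigma$ and has values supported on $I_{\tau'}$.*
- (c) *If $z$ is $\tau$-blind and $\|z\|\le4$, then $\langle\Phi_i^\sigma(y),z-y\rangle\ge\eta$ for some $i$ and some $y$ with $\|y\|\le3$.*
- (d) *Every deterministic strategy ends the game within $n$ moves with probability at most $1/4$.*

*Then, for every randomized method with at most $n$ calls, there is a problem in $\mathcal P$ on which its output has error at least $\eta/50$ with probability at least $1/2$.*

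**Proof.** The projection onto $B$ is known, so we may assume that all calls are made in $B$. An output of norm greater than 4 has error greater than 1, so we may also assume that the output has norm at most 4.

Choose a uniformly random orthonormal family $(v_l)_{l\in I}$ in a $d$-dimensional subspace of $H$, independently of $\sigma$ and the seed. Let $Ue_l=v_l$ and $F_i=\frac1{50}U\Phi_i^\sigma U^*$. By (a), this problem lies in $\mathcal P$.

Consider a simulated run, in which a call $(i,v)$ makes the move $i$ and receives the answer $\frac1{50}U\Psi_{i,\tau'}((U^*v)|_{I_{\tau'}})$. The simulation stops if the game ends. For fixed $U$ and seed, it is a deterministic strategy. By (d), the game ends with probability at most $1/4$.

Fix $\sigma$, the seed, and a sequence of states ending in $\tau$. The vectors $(v_l)_{l\in I_\tau}$ determine whether the simulation follows this sequence. They also determine its next call point or output $v$. Conditionally on them, every other $v_l$ is uniform on the unit sphere of a space of dimension at least $d-|I|$. Chebyshev's inequality gives

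$$\Pr\big(|\langle v,v_l\rangle|>\delta/2\big)\le\frac{64}{\delta^2(d-|I|)}.$$

Take $d$ large and apply a union bound over at most $(n+1)|I|$ events. With probability at least $3/4$, each such vector $U^*v$ is blind for the state at its time.

Thus, with probability at least $1/2$, all these vectors are blind and the game does not end. In that case (b) shows by induction that the simulated and actual runs agree, and (c) gives error at least $\eta/50$. Averaging over $(\sigma,U)$ yields one fixed problem with the stated property. ∎

## 3. Main Theorems

We keep the assumptions of Section 2. Let $(\pi_n)$ be any real sequence with $|\pi_n|\le\bar\pi<\infty$. With the iterates $x_n$, $n\ge2$, we associate

$$u_n=x_n+\pi_n(x_n-x_{n-1}),\qquad Q_n=\{v:\langle x_1-x_n,v-x_n\rangle\le0\}.$$

The algorithm keeps a current index $n$, initially 1, and an anchor index $\ell\le n$. A *trial $(i,j)$* runs the test $(i,j)$ at $u_n$. If the test passes, nothing changes. If it fails and returns $Y$, the trial sets

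$$x_{n+1}=P_{Y\cap Q_n\cap Q_\ell}\,x_1 \tag{8}$$

and increases $n$ by one.

**Theorem 1.** (Sampled hybrid inertial algorithm) *Assume that the $F_i$ are monotone and $\nu$-Hölder with constant 1, and that $\Theta\ne\emptyset$. For $s=1,2,\dots$, perform the following stage.*

1. ***Reset.*** *Put $x_{n+1}=x_n$ and increase $n$ by one. For $1\le i\le N$ and $s<j\le3s$, put*
$$\kappa_{ij}=0,\qquad \theta_j=\ln(eN)\,2^{3s-j}\min\{j-s,\ 3s+1-j\}^2.$$
2. ***Screening.*** *Put $\ell=n$. For $i=1,\dots,N$ in turn, repeat the trial $(i,s)$ until it passes. Whenever a trial leaves $\|u_n-u_\ell\|>2^{-s}$, restart the screening with $\ell=n$.*
3. ***Sampling.*** *For $t=1,2,\dots$, put*
$$y_t=u_n,\qquad \omega_{ij}=\theta_j\big(1+4^j/N+\kappa_{ij}\big),\qquad W_t=\sum_{i,j}\omega_{ij}.$$
*Draw $(i,j)$ with probability $\omega_{ij}/W_t$ and make that trial. If it fails, increase $\kappa_{ij}$ by one. If now $\|u_n-u_\ell\|>2^{-s}$, perform a screening before the next draw. Stop after the first step $T$ with $\sum_{t\le T}W_t^{-1}\ge1$.*
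4. ***Output.*** *Put $\bar x_s=\sum_{t\le T}W_t^{-1}y_t\big/\sum_{t\le T}W_t^{-1}$.*

*Then, for every outcome of the draws, every stage is finite, and the sequences $(x_n)$, $(u_n)$ and $(\bar x_s)$ converge strongly to $P_\Theta x_1$.*

**Proof.** We proceed in four steps.

**Step 1. The iterates are well defined and their increments are square summable.** We have $Q_2=H$. Suppose that $\Theta\subset Q_l$ for $2\le l\le n$. By Lemma 3(i), the set in (8) contains $\Theta$. So $x_{n+1}$ exists, and $\Theta\subset Q_{n+1}$ by Lemma 1. A reset does not change $Q_n$. Hence $\Theta\subset Q_n$ for all $n$.

Since $x_n=P_{Q_n}x_1$,

$$\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2\qquad(v\in Q_n). \tag{9}$$

Take $v=p$ and $v=x_{n+1}$. We find that $\|x_n-x_1\|$ is nondecreasing and at most $R$, and that

$$\sum_n\|x_{n+1}-x_n\|^2\le R^2,\qquad \|u_n-x_1\|\le(1+\bar\pi)R. \tag{10}$$

**Step 2. Every stage is finite.** Put $A=8(1+2\bar\pi)^2R^2$. By (10) and Minkowski's inequality, $\sum_n\|x_{n+1}-u_n\|^2\le(1+\bar\pi)^2R^2$. A failed trial of level $j$ contributes at least $9r_j^2/64$ to this sum. Hence

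$$\text{at most }A(N+4^j)\text{ trials of level }j\text{ fail in the whole run.} \tag{11}$$

Let $\ell_1<\ell_2<\cdots$ be the successive anchors. By (8), $x_{\ell_{k+1}}\in Q_{\ell_k}$. Thus (9) gives $\sum_k\|x_{\ell_{k+1}}-x_{\ell_k}\|^2\le R^2$. With (10) and Minkowski's inequality, we obtain

$$\sum_k\|u_{\ell_{k+1}}-u_{\ell_k}\|^2\le(1+2\bar\pi)^2R^2.$$

Each screening of stage $s$ after the first contributes more than $4^{-s}$ to this sum. Therefore

$$\text{stage }s\text{ starts at most }1+A4^s\text{ screenings, restarts included.} \tag{12}$$

Each screening has at most $N$ passing trials. Finally, (11) gives

$$\sum_i\omega_{ij}\le(1+A)\,\theta_j(N+4^j). \tag{13}$$

So $W_t$, and hence $T$, has a deterministic upper bound in each stage. Since $W_t\ge1$, we also have

$$1\le\sum_{t\le T}W_t^{-1}\le2. \tag{14}$$

**Step 3. Every sampling point is an approximate common solution.** Put $C_1=4(1+\bar\pi)R+4D+5M$. When $y_t$ is recorded, a screening has been completed with the current anchor $\ell$. Thus, for each $i$, the test $(i,s)$ has passed at a point within $2^{-s}$ of $u_\ell$. Also $\|y_t-u_\ell\|\le2^{-s}$. Lemmas 2 and 3(ii) give

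$$\operatorname{Err}(y_t)\le C_12^{-s}. \tag{15}$$

**Step 4. Strong convergence.** Because of the resets, $n\to\infty$. By (10), $u_n-x_n\to0$. Let $R_\infty=\lim\|x_n-x_1\|\le R$.

Choose one sampling point from each stage, and let $q$ be a weak cluster point of this bounded sequence. The norm and $\operatorname{Err}$ are weakly lower semicontinuous. Hence $\|q-x_1\|\le R_\infty<D$, and $\operatorname{Err}(q)=0$ by (15). Lemma 2 gives $q\in\Theta$, so $R_\infty=R$.

Now (9) with $v=p$ gives $x_n\to p$. It follows that $u_n\to p$. The point $\bar x_s$ is a convex combination of points $u_n$ with $n>s$, so $\bar x_s\to p$ as well. ∎

Screening guarantees the error $O(2^{-s})$. We now show that sampling improves it to $O(8^{-s})$ in expectation. Write

$$\Gamma(N,\varepsilon)=N\varepsilon^{-2/3}+(N\varepsilon^{-2})^{\alpha}+\varepsilon^{-4\alpha}.$$

**Theorem 2.** (Complexity) *Under the assumptions of Theorem 1, there is a constant $C$, depending only on $\nu$, $D$, $M$ and $\bar\pi$, such that for all $N\ge1$ and $s\ge1$,*

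$$\mathbb E\operatorname{Err}(\bar x_s)\le C\,8^{-s},\qquad \mathbb E[\text{calls in stages }1,\dots,s]\le C\ln(eN)\,\Gamma(N,8^{-s}).$$

**Proof.** Fix a stage $s$. The letter $C$ denotes constants of the stated kind. Recall that $R<D$.

**Step 1. The error is controlled by the time spent at failing points.** Let $\chi_{ijt}=1$ if the test $(i,j)$ at $y_t$ would fail, whether or not it is drawn. Otherwise let $\chi_{ijt}=0$. Put

$$\beta_{ij}=\sum_{t\le T}\chi_{ijt}/W_t.$$

Given $i$ and $t$, let $j^*$ be the largest level in $(s,3s]$ whose test would pass, or $j^*=s$ if there is none. Lemma 3(ii) and (15) give $\operatorname{Err}_i(y_t)\le C_12^{-j^*}$. Either $j^*=3s$, or the test of level $j^*+1$ would fail. Thus

$$\operatorname{Err}_i(y_t)\le C_1\Big(8^{-s}+2\sum_{j=s+1}^{3s}2^{-j}\chi_{ijt}\Big).$$

Convexity of $\operatorname{Err}_i$ and (14) yield

$$\operatorname{Err}(\bar x_s)\le C_1\Big(8^{-s}+2\sum_{j=s+1}^{3s}2^{-j}\max_i\beta_{ij}\Big). \tag{16}$$

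**Step 2. This time is short for all indices at once.** Fix $(i,j)$ and put $b=1+4^j/N$. If $(i,j)$ is drawn at step $t$ and fails, let $X_t=1/(b+\kappa_{ij})$, with the counter taken before its increase. Otherwise let $X_t=0$.

The history $\mathcal F_t$ before draw $t$ determines the event $\{t\le T\}$, the weights and $\chi_{ijt}$. On that event,

$$0\le X_t\le1,\qquad \mathbb E[X_t\mid\mathcal F_t]=\theta_j\chi_{ijt}/W_t.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E\Big[\exp\Big(\frac{\theta_j\chi_{ijt}}{2W_t}-X_t\Big)\,\Big|\,\mathcal F_t\Big]\le1.$$

As $T$ is bounded, successive conditioning gives $\mathbb E\exp\big(\theta_j\beta_{ij}/2-\sum_{t\le T}X_t\big)\le1$.

The nonzero $X_t$ are $1/b,\ 1/(b+1),\dots$, and by (11) there are at most $ANb$ of them. Hence $\sum_tX_t\le1+\ln(1+AN)$ for every outcome. It follows that

$$\mathbb E\,e^{\theta_j\beta_{ij}/2}\le e(1+AN).$$

Summing over $i$ and applying Jensen's inequality, we get

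$$\mathbb E\max_i\beta_{ij}\le\frac{2\ln\big(eN(1+AN)\big)}{\theta_j}\le\frac{C\,2^j8^{-s}}{\min\{j-s,\ 3s+1-j\}^2}.$$

The reciprocals of the last denominators have sum less than 4. So (16) proves the error bound.

**Step 3. The number of calls.** Put $\Lambda_j=(N+4^j)(m_j+1)$. Since $1-\nu\alpha=\alpha$ and $\frac12\le\alpha\le1$,

$$\Lambda_j\le2(N+4^j)+\big((N+4^j)4^j\big)^\alpha\le2N+(N4^j)^\alpha+3\cdot16^{j\alpha}. \tag{17}$$

By (11) and (12), the screenings of stage $s$ make at most $N(1+A4^s)+A(N+4^s)$ trials. They therefore use at most $C4^s\Lambda_s$ calls. By (17) and $4^s\le16^{s\alpha}$, this is at most a constant times

$$\Gamma(N,8^{-s})=N4^s+(N64^s)^\alpha+16^{3s\alpha}.$$

The conditional expected cost of the trial drawn at step $t$ is at most $W_t^{-1}\sum_{i,j}\omega_{ij}(m_j+1)$. By (13) and (14), the drawn trials cost at most $2(1+A)\sum_j\theta_j\Lambda_j$ calls in expectation. We estimate the three terms of (17) separately:

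$$\sum_j\frac{\theta_j}{\ln(eN)}\,N\le N4^s\sum_{l\ge1}l^22^{-l},$$

$$\sum_j\frac{\theta_j}{\ln(eN)}\,16^{j\alpha}\le16^{3s\alpha}\sum_{l\ge0}(l+1)^22^{(1-4\alpha)l},$$

$$\sum_j\frac{\theta_j}{\ln(eN)}\,(N4^j)^\alpha\le(N64^s)^\alpha\sum_{l\ge0}(l+1)^22^{(1-2\alpha)l}.$$

The first two series converge, and the third converges when $\nu<1$. When $\nu=1$ the third estimate is not needed, because $(N4^j)^{1/2}\le N+16^{j/2}$.

Thus stage $s$ costs at most $C\ln(eN)\Gamma(N,8^{-s})$ calls in expectation. This bound grows by a factor of at least 4 from one stage to the next, so summing over the stages changes only $C$. ∎

**Theorem 3.** (Optimality) *There is an absolute constant $c>0$ with the following property. Let $\dim H=\infty$, $N\ge2$, $\nu\in[0,1]$ and $0<\varepsilon\le1/400$. For every randomized method with at most $c\,\Gamma(N,\varepsilon)$ calls, there is a problem in $\mathcal P$ on which its output has error greater than $\varepsilon$ with probability at least $1/2$.*

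The proof is given in Section 4.

**Remark 1.**

- (i) Choose the first $s$ with $C8^{-s}\le\varepsilon/8$, and stop the algorithm if it exceeds eight times the bound on its expected cost. By Markov's inequality, it reaches error at most $\varepsilon$ with probability at least $3/4$, within a fixed budget of $O(\ln(eN)\Gamma(N,\varepsilon))$ calls. Theorems 2 and 3 therefore match on $\mathcal P$ up to the factor $\ln(eN)$.
- (ii) The projection (8) involves three half-spaces, whatever $N$ and $n$ are. Besides the scalar weights, the algorithm stores a fixed number of vectors.
- (iii) For $\nu=1$, Theorem 1 applies to every problem covered by [1, Theorems 1 and 2] and gives the same limit. It needs no summability condition on the inertial terms.

## 4. Worst-Case Examples

Each example verifies the conditions of Lemma 5 and accounts for one term of $\Gamma$. In each, $\delta>0$ is chosen sufficiently small after $k$ and $N$ have been fixed. We use the soft threshold

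$$h(t)=\operatorname{sign}(t)\max\{|t|-\delta,0\}.$$

It is 1-Lipschitz and satisfies $\Delta h\,\Delta t\ge(\Delta h)^2$ and $|h(t)-t|\le\delta$.

**Example 1.** (Two conflicting inequalities) Let $a=k^{-1/2}$ and $\psi=a^{(1+\nu)/2}$. Write $z=(x,b,f,q)\in\mathbb R^k\times\mathbb R^3$. There is no random parameter. For $\varsigma=(-1)^i$, put

$$\xi=h\big(b-S(x)-\varsigma h(q)/\psi\big),$$

$$\Phi_i(z)=\Big(a^{\nu-1}G(x),\ \ \psi^2\xi,\ \ \varsigma\psi\big(1-S(x)-\xi\big)+f+h(q),\ \ h(q)\Big).$$

*Condition (a).* For two points, put $X=\varsigma\psi\Delta S$, $V=\varsigma\psi\Delta\xi$ and $Z=\Delta h(q)$. By Lemma 4(i) and the properties of $h$, the four components contribute to $\langle\Delta\Phi_i,\Delta z\rangle$ at least

$$\tfrac12X^2,\qquad V(V+X+Z),\qquad(-X-V+\Delta f+Z)\Delta f,\qquad Z^2.$$

Their sum is

$$\tfrac12(X+V-\Delta f)^2+\tfrac12(V+Z)^2+\tfrac12(\Delta f+Z)^2\ge0.$$

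So $\Phi_i$ is monotone.

Let $d=\|\Delta z\|\le6$. Since $\psi\le a^\nu\le1$, Lemma 4(ii) gives $|X|\le d^\nu$ and $|V|\le2d+d^\nu$. Hence $\|\Delta\Phi_i\|\le7d+5d^\nu\le50d^\nu$. The point $(o+a\mathbf1,1,0,0)$ is a common zero, and its norm tends to $\sqrt2$ as $\delta\to0$.

*Conditions (b) and (d).* The states are $t=0,\dots,k$, starting from 0. In state $t$, the coordinates $f,x_1,\dots,x_t$ are known. Each move increases $t$ by one, except that a move from state $k$ ends the game. At a blind point,

$$\Phi_i(z)=(a^{\nu-1}G(x),\ 0,\ \varsigma\psi+f,\ 0)$$

whenever $t<k$. Lemma 4(iv) gives (b), and (d) holds for $n\le k$.

*Condition (c).* Given a blind $z$ with $\|z\|\le4$, choose $i\in\{1,2\}$ with $\varsigma f\ge0$. Take $y=(o+a\mathbf1,1,-\varsigma,\varsigma)$. As $\delta\to0$, we have $\|y\|\to2$ and $\Phi_i(y)\to(0,-\psi,\varsigma,\varsigma)$. So $\langle\Phi_i(y),z-y\rangle$ differs from

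$$\psi(1-b)+\varsigma(f+q)$$

by a quantity that tends to zero uniformly in $z$. Since $|b|,|q|\le\delta/2$, condition (c) holds with

$$\eta=\psi/2=\tfrac12k^{-1/(4\alpha)}.$$

**Example 2.** (Repeated search for one index) Let $a=k^{-1/2}$. Write $z=(x,q)\in\mathbb R^k\times\mathbb R^k$, with coordinate vectors $e_l$ and $e_l'$. Put $x_0=a$, $e_0=0$ and $D_l=x_{l-1}-x_l$.

Choose $\sigma_1,\dots,\sigma_k$ independently, with $\sigma_l$ uniform among the indices in $\{1,\dots,N\}$ that have the parity of $l$. There are at least $N/3$ such indices. Define

$$\xi_l=h\big(D_l+2h(q_l)\big),\qquad \Phi_i^\sigma(z)=\sum_{l:\,\sigma_l=i}\big[\xi_l(e_{l-1}-e_l)+h(q_l)e_l'\big].$$

*Condition (a).* Each summand is monotone, because

$$\Delta\xi_l\,\Delta D_l+\Delta h(q_l)\,\Delta q_l\ge\big(\Delta\xi_l-\Delta h(q_l)\big)^2.$$

Each summand is also $\sqrt{13}$-Lipschitz. By the parity rule, the summands of one operator involve disjoint coordinates. So $\Phi_i^\sigma$ is 4-Lipschitz, and $\nu$-Hölder with constant 24 on the ball. The point $(a\mathbf1,0)$ is a common zero of norm 1.

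*Condition (b).* The states are the lists $(\sigma_1,\dots,\sigma_t)$ with $0\le t<k$, starting from the empty list. In such a state, $x_1,\dots,x_t$ are known. The move $i=\sigma_{t+1}$ extends the list, and all other moves leave it unchanged. The game ends when the list reaches length $k$. At a blind point, all $h(q_l)$ vanish, and $\xi_l=0$ for $l\ge t+2$. If the new list has length $t'$, then

$$\Phi_i^\sigma(z)=\sum_{l\le t',\ \sigma_l=i}h(D_l)(e_{l-1}-e_l),$$

as required.

*Condition (c).* A blind $z$ has $|x_k|\le\delta$, so $D_l(z)\ge(a-\delta)/k$ for some $l$. Take $i=\sigma_l$ and $y=(a\mathbf1,0)+e_l+e_l'$. Then $\|y\|\le\sqrt5$. By the parity rule, only the $l$-th summand of $\Phi_i^\sigma(y)$ is nonzero. Thus

$$\langle\Phi_i^\sigma(y),z-y\rangle=(1-3\delta)\big(D_l(z)+1\big)+(1-\delta)\big(q_l(z)-1\big).$$

For small $\delta$, this is at least $\eta=\frac12k^{-3/2}$.

*Condition (d).* Let $n_l\in\mathbb N\cup\{\infty\}$ be the number of moves spent in finding $\sigma_l$. Given $\sigma_1,\dots,\sigma_{l-1}$, a deterministic strategy tries a fixed list of indices. Hence $\Pr(n_l\le N/24)\le1/8$. By Markov's inequality, with probability at least $3/4$, more than $k/2$ of the $n_l$ exceed $N/24$. So (d) holds for $n\le Nk/48$.

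**Example 3.** (One distant problem among many near ones) Let $a=(Nk)^{-1/2}$ and $b=k^{-1/2}$. Write $z=(z^1,\dots,z^N)\in(\mathbb R^k)^N$, and let $\sigma$ be uniform in $\{1,\dots,N\}$. Put $b_\sigma=b$, and $b_i=0$ for $i\ne\sigma$. The vector $\Phi_i^\sigma(z)$ vanishes outside block $i$, and in that block it equals

$$a^{\nu-1}G(z^i-b_i\mathbf1).$$

*Condition (a).* Monotonicity and the Hölder bound follow from Lemma 4. The blocks $z^i=o+(a+b_i)\mathbf1$ form a common zero. Its norm is at most $2+\sqrt N\|o\|$, which is less than 3 for small $\delta$.

*Condition (b).* A state is a vector $(t_1,\dots,t_N)$, initially zero. The first $t_i$ coordinates of block $i$ are known. Move $i$ replaces $t_i$ by $\min\{t_i+1,k\}$, and the game ends when $t_\sigma=k$. By Lemma 4(iv), the answer at a blind point is $a^{\nu-1}G(z^i)$, whether or not $i=\sigma$. It involves only the coordinates known after the move.

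*Condition (c).* Take $i=\sigma$ and $y^\sigma=o+b\mathbf1-ae_k$, with all other blocks of $y$ zero. Then $\|y\|\le1+\|o\|<3$. A blind $z$ has $|z_k^\sigma|\le\delta/2$. By Lemma 4(iii) and $N\ge2$,

$$\langle\Phi_\sigma^\sigma(y),z-y\rangle=a^\nu(\delta+b-a-z_k^\sigma)\ge a^\nu b/4.$$

So (c) holds with $\eta=\frac14N^{-\nu/2}k^{-1/(2\alpha)}$.

*Condition (d).* Until the game ends, a deterministic strategy follows a fixed sequence of moves. Within $n\le Nk/4$ moves, this sequence completes at most $N/4$ blocks. The index $\sigma$ is among them with probability at most $1/4$.

**Proof of Theorem 3.** Put $E=1/(400\varepsilon)\ge1$. In Examples 1, 2 and 3, take respectively

$$k=\lfloor E^{4\alpha}\rfloor,\qquad k=\lfloor E^{2/3}\rfloor,\qquad k=\big\lfloor(EN^{-\nu/2})^{2\alpha}\big\rfloor.$$

Whenever $k\ge1$, we have $\eta/50\ge2\varepsilon$. Lemma 5 then gives the conclusion for all methods with at most

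$$E^{4\alpha}/2,\qquad NE^{2/3}/96,\qquad (NE^2)^\alpha/8$$

calls, respectively. Only the third $k$ can be zero. In that case $(NE^2)^\alpha<N\le NE^{2/3}$, so Example 2 covers this term as well. The largest available bound is therefore at least $c\,\Gamma(N,\varepsilon)$, with $c>0$ absolute. ∎

## 5. Discussion

- (i) Parallel and cyclic methods divide their calls equally among the $N$ indices. Take the first two operators of Example 1 and put $F_3=\dots=F_N=0$. Of $n$ calls, at most $2\lceil n/N\rceil$ then carry information. Theorem 3 for two operators shows that such methods need $\Omega(N\varepsilon^{-4/(1+\nu)})$ calls as $\varepsilon\to0$, whatever their step sizes and inertial parameters.
- (ii) Up to the factor $\ln(eN)$, a system of $N\le\varepsilon^{-4/3}$ Lipschitz inequalities costs no more in the worst case than a system of two. For set-valued operators with bounded range, the same holds for $N\le\varepsilon^{-2}$.
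- (iii) In the examples, every feasible set is the same known ball. The lower bounds therefore count operator evaluations, even if projections are free.
- (iv) Theorem 2 uses the convexity of the error (4). It does not assert the same rate for the natural residual or for the distance to $\Theta$. All comparisons here are worst-case statements, and no numerical experiments are reported.

## 6. Conclusions

For solvable systems of monotone Hölder variational inequalities with known exponent and constant, the sampled hybrid inertial algorithm converges strongly to the nearest common solution under any bounded inertia. In the error (4), for $N\ge2$ in infinite dimension, its cost matches the randomized lower bound up to $\ln(eN)$ for every $\nu\in[0,1]$. We have not determined whether this logarithm is necessary, nor the optimal cost of deterministic methods.
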